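\documentclass[a4paper,USenglish]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}\/}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Simultaneous Nearest Neighbor Preserving Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many dimensions are needed to preserve the $(1+\epsilon)$-approximate nearest neighbors of all points of a set at once, when the embedding may depend on the set.
For finite subsets of $\ell_2$ with doubling constant $\lambda$ the answer is $\Theta(\log\lambda\cdot\log(1/\epsilon))$.
This removes the factor $\epsilon^{-2}$ and the failure probability from the bound for random projections.
If the distance to the neighbor is allowed to change, the answer is $\Theta(\log\lambda+\log\log(1/\epsilon))$, and the input can be any finite metric space.
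\end{abstract}

\section{Introduction}

Data with many coordinates often have few degrees of freedom, and one would like a representation whose size reflects the smaller number.
If all distances among $n$ points must be kept up to a factor $1\pm\epsilon$, then $O(\epsilon^{-2}\log n)$ dimensions suffice~\cite{JL}.
Unless $\epsilon$ is very small, no map does better in the worst case, even a nonlinear one designed for the given points~\cite{LN}.
Indyk and Naor showed that for nearest neighbors the doubling constant $\lambda_X$ can take the place of $n$.

\begin{theorem}[Indyk and Naor~\cite{IN}, in the formulation of~\cite{Siv}]\label{thm:IN}
Let $X\subset\R^d$ be finite, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$.
A scaled Gaussian matrix with
\[k=O\big(\epsilon^{-2}\log(2/\epsilon)\log(1/\delta)\log\lambda_X\big)\]
rows preserves the nearest neighbor of any fixed $x\in X$, in the sense of Definition~\ref{def:pres}, with probability at least $1-\delta$.
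\end{theorem}

Sivertsen~\cite{Siv} studies this guarantee for the Fast Johnson--Lindenstrauss Transform and contrasts its dimension with the lower bound of~\cite{LN}.
In his formulation the query $x$ belongs to $X$, so each point is a query and also a candidate answer for the others.
This suggests asking the question that~\cite{LN} answers for distances: \emph{what is the least dimension in which some map, linear or not, preserves the nearest neighbors of all points simultaneously?}

A union bound in Theorem~\ref{thm:IN} brings back a dependence on $n$.
We also cannot pass through a bi-Lipschitz embedding of bounded dimension, since a recent preprint~\cite{OAI} answers the Lang--Plaut problem~\cite{LP} in the negative.
The closest positive results are the snowflake embeddings of Gottlieb and Krauthgamer~\cite{GK} and of Bartal, Recht and Schulman~\cite{BRS}.
For Euclidean inputs the latter keeps an approximate nearest neighbor of every point in $\tilde O(\epsilon^{-3}\log\lambda_X)$ dimensions, while replacing each distance by its square root.

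Several related problems have been studied.
Local embeddings preserve the distances from each point to its closest few points~\cite{ABN,BRS}, and on general sets this can be as hard as preserving all distances~\cite{SS}.
The dimension needed to realize a neighbor graph exactly is studied in~\cite{ACFY,SBV}; in the worst case it grows with $n$.

We show that the answer to the question is $\Theta(\log\lambda_X\cdot\log(1/\epsilon))$.
If each point has to keep an approximate nearest neighbor but the distance to it may change, the answer drops to $\Theta(\log\lambda_X+\log\log(1/\epsilon))$, even for non-Euclidean inputs.
These are results about representation.
Our maps are built from the nearest neighbors of $X$ and, unlike random projections, promise nothing for queries outside $X$.

\section{Preliminaries}

Throughout, $X$ is a finite metric space with at least two points, and $|xy|$ is the distance from $x$ to $y$.
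Norms are Euclidean, balls are closed, and $\log$ is to base $2$.
For a map $\Phi:X\to\R^k$ write
\[r(x)=\min_{y\ne x}|xy|,\qquad r_\Phi(x)=\min_{y\ne x}\|\Phi x-\Phi y\|.\]
The \emph{level} of $x$ is $\lfloor\log r(x)\rfloor$.
We often use that $|xy|\ge\max\{r(x),r(y)\}$ for $x\neq y$.

\begin{definition}[Preserving maps~\cite{IN,Siv}]\label{def:pres}
The map $\Phi$ is \emph{$\epsilon$-preserving at $x$} if
\begin{enumerate}
\item $r_\Phi(x)\le(1+\epsilon)r(x)$, and
\item $\|\Phi x-\Phi y\|>(1+\epsilon)r(x)$ whenever $|xy|>(1+2\epsilon)r(x)$.
\end{enumerate}
\end{definition}

\begin{definition}[Faithful maps]
The map $\Phi$ is \emph{$\epsilon$-faithful at $x$} if every $y\ne x$ with $\|\Phi x-\Phi y\|=r_\Phi(x)$ satisfies $|xy|\le(1+\epsilon)r(x)$.
\end{definition}

An $\epsilon$-preserving map is $2\epsilon$-faithful.

\begin{definition}[Doubling constant]
The \emph{doubling constant} $\lambda_X$ is the least $\lambda$ such that each ball of $X$ is covered by $\lambda$ balls of half its radius with centers in $X$.
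We put $m=\log\lambda_X\ge1$.
\end{definition}

\begin{lemma}[Packing]\label{lm:pack}
For $0<s\le R$, a ball of radius $R$ in $X$ contains at most $(4R/s)^m$ points with pairwise distances at least $s$.
\end{lemma}
\begin{proof}
Halving $\lfloor\log(2R/s)\rfloor+1$ times gives a cover by balls of radius less than $s/2$.
Each contains at most one of the points.
\end{proof}

\begin{lemma}[Johnson--Lindenstrauss~\cite{JL}, Bourgain~\cite{Bou}]\label{lm:JLB}
Every $N$-point metric space has a map $f$ into $\R^{O(\log N)}$ with $|xy|/A_1\le\|f(x)-f(y)\|\le|xy|$ for all $x,y$, where $A_1=O(\log N)$.
For subsets of $\ell_2$ one can take $A_1=2$.
\end{lemma}

Two standard facts about random vectors are recalled in the appendix.

\section{Simultaneous Nearest Neighbor Preserving Embeddings}

We prove two upper bounds and matching lower bounds.
Unless stated otherwise, $0<\epsilon\le1/5$.

\begin{theorem}[Neighbors with their distances]\label{thm:pres}
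There is a universal $c>0$ such that every finite $X\subset\R^d$ has a map $\Phi:X\to\R^k$ with
\[k=O\big(\log\lambda_X\cdot\log(1/\epsilon)\big)\]
that satisfies, for all $x,y\in X$,
\begin{enumerate}
\item[(a)] $(1-\epsilon)r(x)\le r_\Phi(x)\le r(x)$, and
\item[(b)] if $\|\Phi x-\Phi y\|\le(1+c\epsilon^2)r(x)$ then $|xy|\le(1+\epsilon)r(x)$.
\end{enumerate}
In particular $(1+\epsilon)\Phi$ is $\epsilon$-preserving at every point.

For an arbitrary finite metric space, put $\alpha=\log\lambda_X\cdot\log(1/\epsilon)$.
The same then holds with $c/\alpha^2$ in place of $c$ and $k=O(\log\lambda_X\cdot\log\alpha\cdot\log(\alpha/\epsilon))$.
\end{theorem}

\begin{theorem}[Neighbors alone]\label{thm:faith}
Every finite metric space $X$ has a map $\Phi:X\to\R^k$ with
\[k=O\big(\log\lambda_X+\log\log(1/\epsilon)\big)\]
that is $\epsilon$-faithful at every point.
It also has a map that is $0$-faithful at every point, with $k=O(\log\lambda_X+\log\log(4\Delta))$, where $\Delta=\max r/\min r$.
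\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:low}
For every $\epsilon$ and every integer $\lambda\ge10$ there is a finite $X\subset\ell_2$ with $\lambda_X\le\lambda$ such that the following holds for every random map $\Phi:X\to\R^k$.
\begin{enumerate}
\item If at each $x$ the map is $\epsilon$-faithful with probability at least $1/2$, then $k=\Omega(\log\lambda+\log\log(1/\epsilon))$.
\item If at each $x$ the map is $\epsilon$-preserving with probability at least $1/2$, then $k=\Omega(\log\lambda\cdot\log(1/\epsilon))$.
This remains true if ``$\epsilon$-preserving'' is replaced by ``$\epsilon$-faithful with $r(x)/2\le r_\Phi(x)\le2r(x)$''.
\end{enumerate}
\end{theorem}

Both embeddings choose a forest of approximate nearest neighbors and draw its trees far apart.
The slack $\epsilon$ lets us choose a forest that is easy to draw.
For Theorem~\ref{thm:pres} we cut the nearest neighbor graph until edge lengths grow geometrically away from the roots (Sections~\ref{sec:pair}--\ref{sec:prop}).
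For Theorem~\ref{thm:faith} we reroute edges until the trees have polynomial growth (Sections~\ref{sec:growth} and~\ref{sec:draw}).
We have not tried to optimize constants.

\subsection{Pairing}\label{sec:pair}

For $\theta\ge0$, a \emph{$\theta$-pairing} is an inclusion-maximal family of disjoint pairs $\{a,b\}\subseteq X$ with $|ab|\le(1+\theta)\min\{r(a),r(b)\}$.
If $z$ is a nearest neighbor of $x$ then $r(z)\le r(x)$, and by maximality
\begin{equation}\label{eq:max}
r(x)>(1+\theta)r(z)\qquad\text{if $x$ and $z$ are both unpaired.}
\end{equation}

Until the end of Section~\ref{sec:prop} we fix an $\epsilon$-pairing.
Name the points of each pair so that $r(a)\le r(b)$, make $a$ a root, and give $b$ the parent $p(b)=a$.
The parent $p(x)$ of an unpaired $x$ is any nearest neighbor of $x$.
By~\eqref{eq:max}, following parents always leads to a pair.
We obtain a forest with exactly one pair in each tree.

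Fix a tree $T$ with pair $\{a,b\}$.
Put $\ell(b)=r(a)$, and $\ell(x)=r(x)$ for all other $x\in T$.
Then $r/(1+\epsilon)\le\ell\le r$, and $\ell$ does not increase toward the root.
Let $P(x)$ be the set of unpaired points on the path from $x$ to $a$, including $x$ if it is unpaired.
Summing the geometric series given by~\eqref{eq:max},
\begin{equation}\label{eq:path}
|xa|\le|ab|+\sum_{v\in P(x)}\ell(v)\le\Big(1+\epsilon+\frac{1+\epsilon}{\epsilon}\Big)\ell(x)\le\frac{2\ell(x)}{\epsilon}.
\end{equation}

\subsection{A coarse embedding}

Each tree has a bi-Lipschitz embedding of small dimension, whether or not $X$ does.
The reason is that~\eqref{eq:path} leaves few points in each annulus around $a$.
Gluing embeddings of annuli with cutoff functions is a standard device.

\begin{lemma}\label{lm:coarse}
There is a map $g:T\to\R^{k_0}$ with $k_0=O(m\log(1/\epsilon))$ and
\[|xy|/A\le\|g(x)-g(y)\|\le|xy|\qquad\text{for all }x,y\in T.\]
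Here $A\geq2$ is a universal constant if $X\subset\R^d$, and $A=O(m\log(1/\epsilon))$ in general.
\end{lemma}
\begin{proof}
Put $t(x)=|xa|$ and $S_i=\{x\in T:2^{i-1}\le t(x)\le2^{i+3}\}$ for $i\in\mathbb Z$.
By~\eqref{eq:path}, points of $S_i$ have $r(x)\ge\epsilon2^{i-2}$.
Hence $|S_i|\le(128/\epsilon)^m$ by Lemma~\ref{lm:pack}.
Let $f_i$ be the map of Lemma~\ref{lm:JLB} on $S_i\cup\{a\}$, translated so that $f_i(a)=0$.
We use the same $A_1$ and the same target dimension $O(m\log(1/\epsilon))$ for all $i$.

Let $\psi_i$ equal $1$ on $[2^i,2^{i+2}]$, vanish outside $(2^{i-1},2^{i+3})$, and interpolate linearly in between.
Set $g_i(x)=\psi_i(t(x))f_i(x)$ on $S_i$ and $g_i=0$ elsewhere.
Since $\psi_i$ is $2^{1-i}$-Lipschitz and $\|f_i\|\le2^{i+3}$, the map $g_i$ is $17$-Lipschitz.
For $j=0,1,2,3$ let $G_j$ be the sum of the $g_i$ with $i\equiv j\pmod 4$.
Its summands have disjoint supports, so $G_j$ is $34$-Lipschitz.
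Thus $g=\frac1{69}(t,G_0,G_1,G_2,G_3)$ is $1$-Lipschitz.

Let $x\ne y$ with $t(y)\le t(x)$.
If $t(x)>2t(y)$, then $t(x)-t(y)\ge(t(x)+t(y))/3\ge|xy|/3$.
Otherwise $t(x)$ and $t(y)$ lie in a common interval $[2^i,2^{i+2}]$, and $G_{i\bmod4}$ agrees with $f_i$ at both points.
So $A=69\max\{3,A_1\}$ works.
\end{proof}

\subsection{Insertion bound}

We now turn the distortion $A$ into accuracy $1+\epsilon$ for nearest neighbors.
List $T$ by starting with $a,b$ and continuing with the unpaired points in nondecreasing order of $\ell$.
Parents precede their children in this list.
Put
\[\kappa=\Big(\frac{\epsilon}{60A}\Big)^2.\]

\begin{lemma}[Insertion bound]\label{lm:insert}
There is a map $\Phi:T\to\R^k$ with $k=k_0+O(m\log A\cdot\log(A/\epsilon))$ such that $\|\Phi a-\Phi b\|=r(a)$ and $\|\Phi x-\Phi p(x)\|=r(x)$ for unpaired $x$.
Moreover, if $x$ is unpaired and $y$ precedes $x$, then
\begin{equation}\label{eq:inv}
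\|\Phi x-\Phi y\|^2\ge(1-\kappa)\ell(x)^2+\tfrac12\|\Phi y-\Phi p(x)\|^2,
\end{equation}
and all distinct $y,y'\in T$ satisfy
\begin{align}
\|\Phi y-\Phi y'\|&\ge\sqrt{1-\kappa}\,\max\{\ell(y),\ell(y')\},\label{eq:sep}\\
|yy'|&\le30A\,\|\Phi y-\Phi y'\|.\label{eq:non}
\end{align}
\end{lemma}
\begin{proof}
Let $L=\lceil\log(32/(\epsilon\kappa))\rceil$.
The target is the orthogonal sum
\[\R^{k_0}\oplus\R\oplus E_0\oplus\dots\oplus E_{L-1},\]
where each $E_i$ has dimension $\lceil Cm\log A\rceil$ for a large universal $C$.
Points of level $j$ use $E_{j\bmod L}$, following Assouad's cyclic reuse of coordinates~\cite{Ass}.

Let $\Phi a=0$, and let $\Phi b$ be $r(a)$ times a unit vector of the summand $\R$.
Call an unpaired $x$ \emph{steep} if $\ell(p(x))<\ell(x)/2$.
We place the unpaired points in order, by
\[\Phi x=\Phi p(x)+w_x+q_x,\qquad
w_x=\begin{cases}0&\text{if $x$ is steep,}\\ \frac1{20}\big(g(x)-g(p(x))\big)&\text{otherwise.}\end{cases}\]
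Here $w_x\in\R^{k_0}$ has norm at most $\ell(x)/20$.
The vector $q_x$ lies in $E_{j\bmod L}$, where $j$ is the level of $x$, and $\|w_x\|^2+\|q_x\|^2=\ell(x)^2$.
Only its direction remains to be chosen.

\emph{Consequences of~\eqref{eq:inv}.}
Suppose that~\eqref{eq:inv} holds for the points placed so far.
Then so does~\eqref{eq:sep}.
The $\R^{k_0}$-component of $20\Phi y$ is $g(y)-g(a)$, less the increments of $g$ that were omitted along the path from $y$ to $a$.
These belong to steep points and possibly to the edge $ab$.
From one steep point of the path to the next, $\ell$ drops by a factor of at least $2$.
So the omitted increments have total norm at most $2\ell(y)+|ab|\le4\ell(y)$.
With~\eqref{eq:sep} this gives
\[\|g(y)-g(y')\|\le20\|\Phi y-\Phi y'\|+8\max\{\ell(y),\ell(y')\}\le30\|\Phi y-\Phi y'\|.\]
Hence~\eqref{eq:non} holds for the placed points as well.

\emph{Choosing the direction.}
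Let $x$ be the next point and $j$ its level.
Write $p=p(x)$, $\ell=\ell(x)$ and $E=E_{j\bmod L}$.
For a placed $y$ let $z_y=\Phi y-\Phi p$, and let $h(y)$ be the sum of $q_v$ over the $v\in P(y)$ of level $j$.
The $E$-component of $z_y$ is
\[h(y)-h(p)+\zeta_y,\]
where $\zeta_y$ comes from the points of $P(y)$ and $P(p)$ of level at most $j-L$.
Such points $v$ have $\ell(v)<2^{1-L}\ell$.
Applying~\eqref{eq:path} to the first of them on each path gives
\[\|\zeta_y\|\le2\cdot\frac2\epsilon\cdot2^{1-L}\ell\le\kappa\ell/4.\]

Consider the placed $y$ with $\|z_y\|<4\ell$.
By~\eqref{eq:non} they lie within $120A\ell$ of $p$.
Also $h(y)=0$ unless $y$ has level $j$, in which case $r(y)>\ell/2$.
By Lemma~\ref{lm:pack}, the difference $h(y)-h(p)$ takes at most $1+(960A)^m$ values on these $y$.
Lemma~\ref{lm:orth} gives a unit vector $u\in E$ with $|\ip{u}{h(y)-h(p)}|\le\|h(y)-h(p)\|/20$ for all of them.
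Let $q_x$ point in direction $u$.
Since $\|h(y)-h(p)\|\le\|z_y\|+\|\zeta_y\|$, these $y$ satisfy
\begin{equation}\label{eq:u}
|\ip u{z_y}|\le\|z_y\|/20+\kappa\ell/2.
\end{equation}

\emph{Checking~\eqref{eq:inv} for $x$.}
We have $\|\Phi x-\Phi y\|^2=\ell^2+\|z_y\|^2-2\ip{w_x+q_x}{z_y}$.
So we must show
\[2\ip{w_x+q_x}{z_y}\le\kappa\ell^2+\tfrac12\|z_y\|^2.\]
This is clear if $y=p$, and follows from Cauchy--Schwarz if $\|z_y\|\ge4\ell$.
Two cases remain.

If $\max\{\ell(y),\ell(p)\}\ge\ell/2$, then $\|z_y\|\ge2\ell/5$ by~\eqref{eq:sep}.
By~\eqref{eq:u} the left side is at most $\ell\|z_y\|/5+\kappa\ell^2\le\frac12\|z_y\|^2+\kappa\ell^2$.

Otherwise $x$ is steep, so $w_x=0$.
Also $h(y)=h(p)=0$, because $\ell/2<2^j$.
The left side is then at most $2\ell\|\zeta_y\|\le\kappa\ell^2$.
\end{proof}

The last two cases explain why no factor $\epsilon^{-2}$ appears.
Among points of comparable scale, orthogonality up to $1/20$ is enough.
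High precision is needed only against much smaller scales, and separate coordinates provide it.

\subsection{Embedding properties}\label{sec:prop}

\begin{proof}[Proof of Theorem~\ref{thm:pres}]
Apply Lemmas~\ref{lm:coarse} and~\ref{lm:insert} to every tree, with a common value of $A$ and a common target space.
Translate the images so that different trees are more than $2\max r$ apart.
The dimension is as claimed, in both the Euclidean and the general case.

The upper bound in (a) is witnessed by the parent or the partner of $x$.
By~\eqref{eq:sep} and $\kappa\le\epsilon^2$,
\[r_\Phi(x)\ge\frac{\sqrt{1-\kappa}}{1+\epsilon}\,r(x)\ge(1-\epsilon)r(x).\]

For (b), note that $\sqrt{1+\kappa}\ge1+\kappa/3$.
So it suffices to show $|xy|\le(1+\epsilon)r(x)$ when $y\neq x$ and $\|\Phi x-\Phi y\|^2\le(1+\kappa)r(x)^2$.
Such $x$ and $y$ lie in the same tree.
If they are its pair, the claim holds by the definition of a pairing.
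Otherwise the later of the two is unpaired.

Suppose $x$ is later.
Then~\eqref{eq:inv} gives $\|\Phi y-\Phi p(x)\|\le2\sqrt\kappa\,r(x)$.
By~\eqref{eq:non}, $y$ is within $60A\sqrt\kappa\,r(x)=\epsilon r(x)$ of $p(x)$, and the claim follows.

Suppose $y$ is later.
If $p(y)=x$, then $|xy|=\|\Phi x-\Phi y\|\le(1+\epsilon)r(x)$.
If $p(y)\ne x$, then~\eqref{eq:inv} and~\eqref{eq:sep} give
\[\|\Phi x-\Phi y\|^2\ge\tfrac32(1-\kappa)\ell(x)^2\ge\tfrac{25}{24}(1-\kappa)r(x)^2>(1+\kappa)r(x)^2,\]
contrary to our assumption.
\end{proof}

\subsection{Growth bound}\label{sec:growth}

For Theorem~\ref{thm:faith} we need a different forest.

\begin{definition}
A rooted forest has \emph{growth $\rho\ge1$} if, for every integer $D\ge1$, each vertex has at most $(2D)^\rho$ descendants within $D$ generations, itself included.
\end{definition}

Eppstein, Paterson and Yao~\cite{EPY} proved that a component of a nearest neighbor graph in a fixed Euclidean dimension has size polynomial in its diameter.
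In doubling spaces even the degree is unbounded.
H\"ockendorff, Hommelsheim, Sohler and Yue~\cite{HHSY} show that doubling spaces nevertheless have $(1+\epsilon)$-approximate minimum spanning trees of degree $\lambda_X^{O(1)}\log(1/\epsilon)$.
We need a bound of this kind at every radius, for a forest in which each individual edge leads to an approximate nearest neighbor.

Fix a $0$-pairing.
Order $X$ by nondecreasing $r$.
Among points with equal $r$, put the paired points first, with partners next to each other.
Write $\prec$ for this order.
The earlier point of each pair is a root.
By~\eqref{eq:max}, every other point $x$ has a nearest neighbor that precedes it.
We choose its parent $p(x)$ to minimize
\begin{equation}\label{eq:pot}
|xy|-\epsilon\sqrt{r(x)r(y)}\qquad\text{over all }y\prec x.
\end{equation}
For a pair $a\prec b$ the point $a$ is a minimizer for $b$, and we take $p(b)=a$.
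The subtracted term lies in $[0,\epsilon r(x)]$, so $p(x)$ is within $(1+\epsilon)r(x)$ of $x$.

\begin{lemma}[Growth bound]\label{lm:growth}
This forest has growth $4m+3+\log\log(1/\epsilon)$.
The same construction with $\epsilon=0$ has growth $4m+\log\log(4\Delta)$.
\end{lemma}
\begin{proof}
Fix $v$ and $D$, and let $Y_t$ be the set of descendants of $v$ within $t$ generations.
Since $r$ does not increase toward the root, every $y\in Y_D$ has $|yv|\le2Dr(y)$.
By Lemma~\ref{lm:pack}, $Y_D$ has at most $(16D)^m$ points on each level.
At most $\log(4\Delta)$ levels occur in $X$, which proves the second claim.

For the first claim we count the levels that occur in $Y_D$.
Let $R_t$ be the maximum of $r$ on $Y_t$.
Suppose that $t<D$ and that $y\in Y_D$ satisfies $4R_t\le r(y)<R_{t+1}$.
Choose $x\in Y_{t+1}$ with $r(x)=R_{t+1}$, and let $p=p(x)\in Y_t$.
Then $y\prec x$ and $r(p)\le r(y)/4$.
Since $p$ minimizes~\eqref{eq:pot},
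\[\frac\epsilon2\sqrt{r(x)r(y)}\le\epsilon\sqrt{r(x)}\big(\sqrt{r(y)}-\sqrt{r(p)}\big)\le|xy|-|xp|\le|py|\le4Dr(y).\]
Therefore $r(y)\ge(\epsilon/(8D))^2R_{t+1}$.

So each value of $r$ on $Y_D$ equals $R_0$ or lies, for some $t<D$, in one of the intervals
\[(R_t,4R_t),\qquad\big[(\epsilon/(8D))^2R_{t+1},\,R_{t+1}\big].\]
The number of levels is thus at most $1+D(5+2\log(8D/\epsilon))\le8D^2\log(1/\epsilon)$.
Hence
\[|Y_D|\le8D^2\log(1/\epsilon)\,(16D)^m\le(2D)^{3+\log\log(1/\epsilon)+4m}.\qedhere\]
\end{proof}

\subsection{Drawing the trees}\label{sec:draw}

Krauthgamer and Lee~\cite{KL} showed that a tree of growth rate $\rho$ is a subgraph of the $\ell_\infty$ grid of dimension $O(\rho)$.
We need a Euclidean version in which non-edges are strictly longer than edges, and we prove it directly.

\begin{lemma}\label{lm:draw}
A finite rooted tree of growth $\rho$ has a map $f$ into $\R^{O(\rho)}$ under which adjacent vertices are at distance exactly $1$ and all other pairs of distinct vertices are at distance more than $1$.
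\end{lemma}
\begin{proof}
At most $(4D)^\rho$ vertices lie within $D$ edges of a given vertex.
Indeed, they all descend within $2D$ generations from its $D$-th ancestor, or from the root if there is no such ancestor.
Put $s_i=2^{2^i}$ and $D_0=4s_6$.

\emph{Distant pairs.}
We first construct a map $g$ that gives edges length at most $1/3$ and separates vertices at least $D_0$ edges apart by at least $2$.
It takes values in $\R\oplus F_0\oplus F_1$, where $\dim F_0=\dim F_1=\lceil56\rho\rceil$.
We use the scales $6\le i\le I$, where $s_I$ exceeds the height of the tree.

Call $v$ an \emph{$i$-anchor} if its depth is $js_i$ for an integer $j$.
It will receive a vector $\xi_{i,v}$ in the unit ball of $F_{j\bmod2}$.
Let $\phi_{i,v}(x)=\min\{t,2s_i-t\}$ if $x$ is a descendant of $v$ that is $t\le2s_i$ generations below it, and let $\phi_{i,v}(x)=0$ otherwise.
Define
\[g_i(x)=s_i^{-1/2}\sum_{v}\phi_{i,v}(x)\,\xi_{i,v},\qquad
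g(x)=\Big(\tfrac14\operatorname{depth}(x),\ \sum_ig_i(x)\Big).\]
For each $x$ the values $\phi_{i,v}(x)$ sum to at most $s_i$, so $\|g_i(x)\|\le\sqrt{s_i}$.
Along an edge at most two of them change, each by $1$.
So edges have length at most $\frac14+\sum_{i\ge6}2s_i^{-1/2}<\frac13$.

The first coordinate separates vertices whose depths differ by at least $8$.
Consider any remaining pair $x,y$ at least $D_0$ edges apart, with $x$ at least as deep as $y$.
Let $x$ be $H$ generations below their lowest common ancestor.
Then $H\ge2s_6$, and we assign the pair to the scale $i$ with $2s_i\le H<2s_i^2$.

There is an $i$-anchor $v$ that is $t\in[s_i/2,3s_i/2)$ generations above $x$.
Let $v'$ be the ancestor of $y$ at the same depth.
Both lie strictly below the common ancestor, so $v\ne v'$.
Let $F\in\{F_0,F_1\}$ be the space containing their vectors.
The $F$-component of $g_i(x)-g_i(y)$ is exactly
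\[s_i^{-1/2}\big(\phi_{i,v}(x)\,\xi_{i,v}-\phi_{i,v'}(y)\,\xi_{i,v'}\big),\]
and both values of $\phi$ are at least $s_i/2-7\ge s_i/4$.
We require the $F$-component of $\sum_{i'\ge i}(g_{i'}(x)-g_{i'}(y))$ to have norm at least $6s_i^{1/4}$.
The smaller scales contribute at most $2\sum_{i'<i}\sqrt{s_{i'}}\le4s_i^{1/4}$, so this requirement gives $\|g(x)-g(y)\|\ge2$.

Choose the vectors one at a time, in decreasing order of $i$.
We enforce the requirement for $x,y$ when the later of $\xi_{i,v},\xi_{i,v'}$ is chosen.
All other terms are then fixed, so it excludes a ball of radius at most $24s_i^{-1/4}\le s_i^{-1/8}$.
Both $x$ and $y$ lie within $4s_i^2$ edges of $v$ and of $v'$.
Hence each vector is subject to at most $(16s_i^2)^{2\rho}\le s_i^{6\rho}$ requirements.
Together they exclude at most a fraction $s_i^{6\rho}s_i^{-7\rho}<1/2$ of the unit ball, so a valid choice exists.

\emph{Nearby pairs.}
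We take $f=(g,h)$, where $h$ is $0$ at the root and is defined, parents first, by
\[h(x)=h(p)+\sqrt{1-\|g(x)-g(p)\|^2}\;u_x,\qquad p=p(x).\]
Here $u_x$ is a unit vector with $|\ip{u_x}{h(y)-h(p)}|\le\|h(y)-h(p)\|/20$ for all placed $y$ within $D_0$ edges of $x$.
There are at most $(4D_0)^\rho$ such $y$, so Lemma~\ref{lm:orth} provides $u_x$ in dimension $O(\rho)$.
Edges now have length exactly $1$.

For such a $y\neq p$, the vector $z=f(y)-f(p)$ has norm at least $1$ by induction.
Therefore
\[\|f(x)-f(y)\|^2\ge1+\|z\|^2-2\big(\tfrac13+\tfrac1{20}\big)\|z\|>1.\]
The placed vertices farther from $x$ are separated from it by $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:faith}]
Draw each tree of Section~\ref{sec:growth} using Lemmas~\ref{lm:growth} and~\ref{lm:draw}, and translate the drawings to be more than $2$ apart.
Keeping the roots fixed, stretch the edge vector from $p(x)$ to $x$ by the factor $1+\tau i$, where $i$ is the position of $x$ in the order $\prec$.
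Since $X$ is finite, for small $\tau>0$ every non-edge is still longer than every edge.

A point $x$ that is not a root precedes its children, so its unique nearest neighbor in the drawing is $p(x)$.
The earliest child of a root is its partner, which is therefore the root's unique nearest neighbor in the drawing.
In both cases the original distance to this neighbor is at most $(1+\epsilon)r(x)$.
The same argument applies with $\epsilon=0$.
\end{proof}

\subsection{Lower bounds}

The hard instance is a star whose rays have geometrically increasing lengths.
Such stars are the usual example of unbounded degree in doubling spaces; compare~\cite{HHSY}.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $M=\lambda-2$ and $L=1+\lfloor\log_{256}(1/(5\epsilon))\rfloor=\Omega(\log(1/\epsilon))$.
With orthonormal vectors $e_{j,i}$, put
\[X_j=\{16^je_{j,i}:1\le i\le M\},\qquad X=\{0\}\cup X_1\cup\dots\cup X_L.\]
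Every point $y\ne x$ in the ball of radius $R$ around $x$ has $\|y\|\le R$.
So this ball is covered by the balls of radius $R/2$ around $0$, around $x$, and around the at most $M$ points with norm in $(R/2,R]$.
Thus $\lambda_X\le\lambda$.
For distinct nonzero $x,y$ we have $r(x)=\|x\|$ and
\[|xy|^2\ge(1+256^{1-L})r(x)^2\ge(1+5\epsilon)r(x)^2>(1+2\epsilon)^2r(x)^2.\]
Hence $0$ is the only acceptable neighbor of $x$.

By averaging, some outcome of $\Phi$ has the required property at $ML/2$ or more nonzero points.
Fix this outcome, call these points \emph{good}, and translate so that $\Phi0=0$.
For each good $x$ there is $t_x>0$ with
\[\|\Phi x\|\le t_x<\|\Phi x-\Phi y\|\qquad\text{for all }y\notin\{0,x\}.\]
In part 2 we take $t_x=(1+\epsilon)r(x)$ under the first hypothesis and $t_x=r_\Phi(x)$ under the second.
Either way $r(x)/2\le t_x\le2r(x)$.

Put $u_x=\Phi x/t_x$, so that $\|u_x\|\le1$.
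Let $x\ne y$ be good with $s=t_y/t_x\le1$.
Then $\|u_x-su_y\|>1$.
Using the convexity of $\sigma\mapsto\|u_x-\sigma u_y\|$ for the first inequality below, and expanding the square for the second, we get
\begin{equation}\label{eq:obtuse}
\|u_x-u_y\|>1,\qquad\ip{u_x}{u_y}<s/2.
\end{equation}
By volume, the unit ball of $\R^k$ holds at most $3^k$ points with pairwise distances above $1$.
So $ML/2\le3^k$, which proves part 1.

For part 2, let $U_j=\{u_x:x\in X_j\text{ is good}\}$ and $J=\{j:|U_j|\ge M/4\}$.
Then $|J|\ge L/4$.
For good $y\in X_i$ and $x\in X_j$ with $i<j$ we have $t_y/t_x\le4\cdot16^{i-j}\le4^{i-j}$.
By~\eqref{eq:obtuse}, every selection of vectors $u_j\in U_j$ satisfies
\[\Big\|\sum_{j\in J}u_j\Big\|^2\le|J|\Big(1+\sum_{t\ge1}4^{-t}\Big)\le2|J|.\]
Let $\gamma$ be a standard Gaussian vector in $\R^k$, and select each $u_j$ to maximize $\ip\gamma{u_j}$.
By Lemma~\ref{lm:sud},
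\[c_0|J|\sqrt{\log(M/4)}\le\E\Big\langle\gamma,\sum_{j\in J}u_j\Big\rangle\le\sqrt{2|J|}\;\E\|\gamma\|\le\sqrt{2|J|k}.\]
Hence $k\ge c_0^2L\log(M/4)/8=\Omega(\log\lambda\cdot\log(1/\epsilon))$.
\end{proof}

This star has $\Delta=16^{L-1}$, so part 1 shows that the bound for $0$-faithful maps in Theorem~\ref{thm:faith} is optimal too.

\section{Conclusion and future work}

For data-dependent maps, the optimal dimension of a nearest neighbor preserving embedding is $\Theta(\log\lambda_X\cdot\log(1/\epsilon))$.
Up to constants, succeeding at every point costs no more than succeeding at half of them.
The product comes from keeping the distances to the neighbors, even within a factor of $2$.
Once these may change, it becomes the sum $\log\lambda_X+\log\log(1/\epsilon)$.

Three questions remain open.
For general metrics with fixed doubling constant, Theorem~\ref{thm:pres} exceeds the lower bound by a factor $\log\log(1/\epsilon)$, and we do not know whether this factor is needed.
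The margin in Theorem~\ref{thm:pres}(b) is of order $\epsilon^2$, and a margin of order $\epsilon$ may require more dimensions.
Finally, both constructions use that a nearest neighbor graph is essentially a forest.
With two neighbors per point the graph has cycles, and we do not know the optimal dimension.

\section{Appendix: Properties of random vectors}

\begin{lemma}\label{lm:orth}
Given $N\ge1$ vectors $v_1,\dots,v_N\in\R^b$ with $b\ge800\ln(4N)$, there is a unit vector $u$ with $|\ip u{v_i}|\le\|v_i\|/20$ for all $i$.
\end{lemma}
\begin{proof}
For a uniform unit vector $u$ and a fixed $v$, the spherical cap estimate~\cite[Lemma~2.2]{Ball} gives $\Pr[\,|\ip uv|>\|v\|/20\,]\le2e^{-b/800}$.
By a union bound, $u$ works with probability at least $1/2$.
\end{proof}

\begin{lemma}[Sudakov minoration]\label{lm:sud}
There is a universal $c_0>0$ with the following property.
If $U\subset\R^k$ is a nonempty finite set with pairwise distances at least $1$, and $\gamma$ is a standard Gaussian vector, then
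\[\E\max_{u\in U}\ip\gamma u\ge c_0\sqrt{\log|U|}.\]
\end{lemma}
\begin{proof}
See~\cite[Theorem~3.18]{LT}.
\end{proof}

\end{document}
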